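# Learning Every Hermitian Determinantal Point Process in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring a free-fermion state of fixed particle number in the standard basis produces a determinantal point process (DPP) with a complex Hermitian kernel. Aaronson and Grewal asked whether these distributions can be learned efficiently from samples. Nietner proved an exponential statistical-query lower bound when the particle number is not conserved, and left the conserved case open. We show that every Hermitian DPP on $n$ items can be learned to total variation error $\varepsilon$ in time $\exp(O(\sqrt n\log^3(n/\varepsilon)))$, with no assumption on its kernel. The algorithm uses only statistical queries, so the exponential lower bound is false at fixed particle number. We first recover the kernel up to a low-rank error and an unknown transformation that preserves principal minors. A new inequality for Hermitian contractions then reduces the remaining task to a convex program. Whether polynomial time is possible remains open.

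## 1. Introduction

DPPs are a standard model of diverse random subsets. A Hermitian matrix $0\preceq K\preceq I$ defines a random set $X\subseteq[n]$ through $\Pr[S\subseteq X]=\det K_S$. When $K$ is a projection, $X$ is the set of occupied modes of a state of non-interacting fermions.

The basic learning problem is to approximate the law of $X$ from independent samples. There are only $n^2$ parameters, so the difficulty is computational. Pair correlations reveal the moduli $|K_{ij}|$, but the phases appear only through products around cycles, and these cycles can be long.

Complex kernels bring a further obstacle. The data show only the real part of a cycle product. Different parts of a kernel can therefore be conjugated independently without changing any small marginal. There can be linearly many such choices, and long cycles depend on their parities. This resembles learning parity with noise, which does embed in free-fermion distributions whose particle number is not conserved (Nietner, 2023).

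We show that these parities cannot cause exponential hardness. In a Hermitian contraction, a signal that depends strongly on many conjugation choices must be weak. Our algorithm, **CutFit**, combines this fact with a robust decomposition of the kernel along cuts of rank one.

**Contributions.**

1. We recover any Hermitian kernel from approximate principal minors of size $\tilde O(\sqrt n)$, up to principal-minor equivalence, a small error, and a correction of rank $\tilde O(\sqrt n)$.
2. We prove an inequality that limits how strongly a conditional kernel can depend on the conjugation choices.
3. We learn every Hermitian DPP in time $\exp(\tilde O(\sqrt n))$. To our knowledge, no $2^{o(n)}$ algorithm was known, even for complex projection kernels.
4. We deduce that conserving the particle number strictly lowers the statistical-query complexity of learning free-fermion distributions.

## 2. Related Work

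Urschel et al. (2017) recover real symmetric kernels whose nonzero entries are bounded below. Their sample size is exponential in the cycle sparsity, which can be $n$. Brunel et al. (2017) study the statistical rates of maximum likelihood, and Grigorescu et al. (2022) show that maximizing the likelihood of worst-case data is NP-hard. We allow complex entries of any size, and our goal is the distribution rather than the kernel.

Aaronson and Grewal (2023) learn free-fermion states using several measurement bases, and pose learning from the standard basis alone as an open problem. Nietner (2023) proves two hardness results without particle conservation: an exponential statistical-query bound and a reduction from noisy parity. He lists fixed particle number as an open case.

With exact minors, much more is known. Rising et al. (2015) reconstruct real symmetric matrices. Loewy (1986) identifies rank-one cuts as the obstruction to uniqueness, and Chatterjee et al. (2025) characterize equivalence through transpositions across such cuts. Aravind et al. (2026) solve the black-box reconstruction problem in randomized polynomial time. We borrow from this line of work the use of cuts and of a random diagonal perturbation. Samples do not allow exact tests for zero, so we must handle approximate cuts at every scale.

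Our other tools are region growing (Awerbuch, 1985; Leighton and Rao, 1999), substitution as in modular decomposition (Gallai, 1967), and convex estimation of density ratios (Nguyen et al., 2010). The role of Hermitian factorizations of Rayleigh differences is developed by Al Ahmadieh and Vinzant (2022).

## 3. Problem Formulation

Encode $X$ by $x\in\{\pm1\}^n$, with $x_i=1$ when $i\in X$, and put $H=2K-I$. Write $D_x$ for the diagonal matrix with diagonal $x$. The law of $x$ satisfies
$$P_H(x)=2^{-n}\det(I+D_xH),\qquad \mathbb E\prod_{i\in S}x_i=\det H_S .$$
Every Hermitian $H$ with $\|H\|\le1$ occurs in this way. Two Hermitian matrices are *equivalent* if all their principal minors agree. Equivalent matrices have the same spectrum and define the same law.

**Why small minors leave many candidates.** One cannot simply list the laws that match the low-order statistics.

**Lemma 3.1 (Exponential ambiguity).** *For $n=3m\ge9$, there are $2^{m-1}$ distinct Hermitian DPPs whose principal minors of size less than $2m$ all agree.*

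*Proof.* See Appendix A.1.

### 3.1 The Regularized Masked Determinant

Assume $n\ge2$, and let $N=Cn/\varepsilon$ for a large absolute constant $C$. We replace each coordinate of each sample by a uniform sign with probability $1/N$. This changes the law by at most $\varepsilon/C$ and multiplies $H$ by $1-1/N$. From now on, $\|H\|\le1-1/N$.

For a mask $\rho\in[-1,1]^n$, define
$$p(\rho)=\det(I+D_\rho H)>0,\qquad M(\rho)=H(I+D_\rho H)^{-1}.$$
The matrix $M(\rho)$ is Hermitian. Since $I+D_{\rho+y}H=(I+D_yM(\rho))(I+D_\rho H)$,
$$p(\rho+y)=p(\rho)\det(I+D_yM(\rho)),\qquad M(\rho+y)=M(\rho)(I+D_yM(\rho))^{-1}.\tag{1}$$
Thus, if $\rho$ equals $x$ on some items and zero elsewhere, then $M(\rho)$ describes the conditional law of the other items. Differentiating (1) gives
$$\partial_kM_{ij}=-M_{ik}M_{kj},\qquad \det M_S=\partial_Sp/p.\tag{2}$$

For $a\ne b$, we call $q_{ab}=pM_{ab}$ the *link* from $a$ to $b$. By (1), it is a multi-affine polynomial that does not involve $\rho_a$ or $\rho_b$. By (2),
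$$q_{ab}\,\overline{q_{ab}}=\partial_ap\,\partial_bp-p\,\partial_a\partial_bp,\tag{3}$$
where the bar conjugates coefficients. We use the same notation for other Hermitian contractions.

### 3.2 Recovery up to Low Rank

**Lemma 3.2 (Structure recovery).** *Suppose the principal minors of $H$ up to a suitable size $O(\sqrt n\log n)$ are known to a suitable accuracy $\exp(-O(\sqrt n\log^2N))$. In time $\exp(O(\sqrt n\log^2N))$, one can compute a partition of $[n]$ and a Hermitian matrix $B$ that is block diagonal for this partition. With probability at least $0.99$, there is a Hermitian $H'$ such that:*

1. *$\|H'-H\|\le N^{-15}$;*
2. *the block-diagonal part $A$ of $H'$ is equivalent to $B$;*
3. *$H'-A$ has rank at most $r=O(\sqrt n\log n)$.*

*Proof.* See Appendix A.2.

The algorithm does not find $A$, which may be far from $B$. The low-rank correction can make their differences visible, so we must control all matrices equivalent to $B$ at once.

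### 3.3 Links and Their Conjugates

**Lemma 3.3 (Factorization of a link).** *Let $B$ be Hermitian with $\|B\|<1$, and suppose its link $q_{ab}$ is not identically zero. In randomized polynomial time, one can partition the items other than $a,b$ into $V_1,\dots,V_m$ and write*
$$q_{ab}=c\prod_{j=1}^mq_j,\qquad q_j=\alpha_j+i\beta_j,\qquad q_j(0)\ge0 .$$
*Here $\alpha_j,\beta_j$ are real multi-affine polynomials in the variables of $V_j$, which can be evaluated efficiently. Moreover:*

1. *for each $j$, the block of $B$ between $\{a\}\cup V_1\cup\dots\cup V_j$ and its complement has rank one;*
2. *the corresponding link of any equivalent Hermitian matrix is $c'\prod_j(\alpha_j+is_j\beta_j)$, where $|c'|=|c|$ and $s_j\in\{\pm1\}$.*

*Proof.* See Appendix A.3.

**Lemma 3.4 (Link inequality).** *In the setting of Lemma 3.3, let*
$$F_{ab}(x)=\frac{|c|}{p(x)}\prod_{j=1}^m\big(|q_j(x)|+|\beta_j(x)|\big).$$
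*Then $\mathbb E_{x\sim P_B}F_{ab}(x)\le1$.*

*Proof.* See Appendix A.4.

**Interpretation.** Where the link is nonzero, $F_{ab}=|M_{ab}|\prod_j(1+|\sin\arg q_j|)$. On a typical sample, an entry $M_{ab}$ of inverse-polynomial size therefore satisfies $\sum_j|\sin\arg q_j|=O(\log N)$. Such an entry is close to a low-degree polynomial in the unknown signs $s_j$.

### 3.4 A Linear Model for the Density Ratio

Put $v=P_H/P_B$ and $\Lambda=2(5N)^r$.

**Lemma 3.5 (Features).** *Suppose the conclusion of Lemma 3.2 holds. Then $1/\Lambda\le v\le\Lambda$. From $B$ one can construct an efficiently recognizable set $\mathcal G\subseteq\{\pm1\}^n$ and a real feature map $\phi$ such that $P_H(\mathcal G)\ge1-N^{-5}$ and, for some vector $\xi^*$,*
$$|\langle\xi^*,\phi(x)\rangle-v(x)|\le N^{-5}v(x)\qquad\text{for all }x\in\mathcal G .$$
*The dimension of $\phi$, its evaluation time, $\sup_x\|\phi(x)\|$ and $\|\xi^*\|$ are all at most a known $\Gamma=\exp(O(r\log^2N))$.*

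*Proof.* See Appendix A.5.

Let $\psi(t)=\ln t$ for $t\ge1/(2\Lambda)$, extended to the left by its tangent line. With $h_\xi=\langle\xi,\phi\rangle$, we minimize the convex function
$$\mathcal L(\xi)=\mathbb E_{P_B}[\mathbf 1_{\mathcal G}\,h_\xi]-\mathbb E_{P_H}[\mathbf 1_{\mathcal G}\,\psi(h_\xi)].\tag{4}$$

> **Algorithm 1: CutFit**
>
> 1. Regularize the samples and estimate the small principal minors.
> 2. Compute $B$ by Lemma 3.2.
> 3. Factor the links within each block of $B$, and construct $\mathcal G$ and $\phi$.
> 4. Minimize (4) over $\|\xi\|\le\Gamma$ to additive error $N^{-4}$.
> 5. Output the law $Q$ proportional to $\hat P=P_B\,\mathbf 1_{\mathcal G}\min\{\Lambda,\max\{0,h_\xi\}\}$.

## 4. Performance Analysis

### 4.1 Learning Guarantee

Running times count arithmetic operations. A statistical query returns the expectation of a function with values in $[-1,1]$, up to a given tolerance.

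**Theorem 4.1 (Guarantee for CutFit).** *Let $K$ be any $n\times n$ Hermitian matrix with $0\preceq K\preceq I$, and let $\varepsilon\in(0,1/2)$. With probability at least $0.9$, CutFit outputs a law $Q$ within total variation distance $\varepsilon$ of the DPP with kernel $K$. Its sample size and running time are at most*
$$\mathcal T=\exp\!\big(O(\sqrt n\,\log^3(n/\varepsilon))\big).$$
*One can sample from $Q$ in expected time $\mathcal T$, and evaluate $Q(x)$ within a factor $1\pm\varepsilon$ in time $\mathcal T$. The samples can be replaced by $\mathcal T$ statistical queries of tolerance $1/\mathcal T$.*

*Proof idea (details in Appendix A.6).* The integrand of (4) is minimized pointwise at $h=v$, and its excess controls $|h-v|$. Lemma 3.5 supplies a linear function with almost no excess. Gradient descent finds one that is nearly as good.

### 4.2 Implication for Free Fermions

Without particle conservation, learning free-fermion distributions on $n$ modes to a small constant error takes $2^{\Omega(n)}$ statistical queries, even at exponentially small tolerance (Nietner, 2023, Corollary 3). Theorem 4.1, applied to projections, shows that no such bound holds at fixed particle number.

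The theorem also constrains reductions. Suppose noisy parity with an $m$-bit secret reduced in polynomial time to this problem, with at most $m^{2-c}$ modes and inverse-polynomial accuracy. Noisy parity could then be solved in time $\exp(\tilde O(m^{1-c/2}))$, far below the $2^{O(m/\log m)}$ bound of Blum et al. (2003).

## 5. Discussion and Limitations

We do not obtain the polynomial running time that Aaronson and Grewal asked for. The exponent $\sqrt n$ balances two costs: using minors of size $L$ leaves a correction of rank $\tilde O(n/L)$. The hypothesis is improper, and using it also takes subexponential time. For $k$ particles, the bound improves on an empirical histogram only when $k$ exceeds $\sqrt n$ by a polylogarithmic factor.

## 6. Conclusion

Every Hermitian DPP can be learned in time $\exp(\tilde O(\sqrt n))$. Small minors determine the kernel up to low rank and equivalence, and the link inequality makes the remaining ambiguity tractable. This rules out exponential hardness for free-fermion distributions of fixed particle number.

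## Impact Statement

This work is theoretical, and we foresee no direct societal effects.

## References

- S. Aaronson and S. Grewal. Efficient tomography of non-interacting fermion states. TQC, 2023. arXiv:2102.10458.
- A. Al Ahmadieh and C. Vinzant. Determinantal representations and the image of the principal minor map. Preprint, 2022.
- A. Aravind, A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj and C. Saha. Learning read-once determinants and the principal minor assignment problem. arXiv:2603.04255, 2026.
- B. Awerbuch. Complexity of network synchronization. JACM, 1985.
- A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.
- V.-E. Brunel, A. Moitra, P. Rigollet and J. Urschel. Rates of estimation for determinantal point processes. COLT, 2017.
- A. Chatterjee, S. Ghosh, R. Gurjar and R. Raj. Characterizing and testing principal minor equivalence of matrices. STOC, 2025.
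- V. Feldman, C. Guzmán and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA, 2017.
- T. Gallai. Transitiv orientierbare Graphen. Acta Math. Acad. Sci. Hungar., 1967.
- E. Grigorescu, B. Juba, K. Wimmer and N. Xie. Hardness of maximum likelihood learning of DPPs. COLT, 2022.
- T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. JACM, 1999.
- R. Loewy. Principal minors and diagonal similarity of matrices. Linear Algebra Appl., 1986.
- X. Nguyen, M. Wainwright and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans. Inf. Theory, 2010.
- A. Nietner. Free fermion distributions are hard to learn. arXiv:2306.04731, 2023.
- J. Rising, A. Kulesza and B. Taskar. An efficient algorithm for the symmetric principal minor assignment problem. Linear Algebra Appl., 2015.
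- H. Schneider. The concepts of irreducibility and full indecomposability of a matrix in the works of Frobenius, König and Markov. Linear Algebra Appl., 1977.
- J. Urschel, V.-E. Brunel, A. Moitra and P. Rigollet. Learning determinantal point processes with moments and cycles. ICML, 2017.

## A. Appendix

### A.1 Proof of Lemma 3.1

Take items $h_j,e_j,e'_j$ for $j\in\mathbb Z_m$, and signs $s\in\{\pm1\}^m$. Give $H$ the entry $1/4$ at $(h_j,e_j)$, $(e_j,h_{j+1})$ and $(h_j,e'_j)$, and the entry $is_j/4$ at $(e'_j,h_{j+1})$. Complete it to a Hermitian matrix with zeros elsewhere. Its absolute row sums are at most one.

A cycle enters a principal minor only through the real part of its weight. The cycles of length between $3$ and $2m-1$ are the diamonds $h_je_jh_{j+1}e'_j$, whose weights are imaginary. So minors of size less than $2m$ do not depend on $s$. The induced $2m$-cycle that uses $e'_j$, $e'_l$ and otherwise unprimed items has weight $-s_js_l4^{-2m}$. Hence the law determines $s$ up to a global sign. ∎

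### A.2 Proof of Lemma 3.2

Set
$$\gamma=n^{-1/2},\quad J=\lceil4\gamma^{-1}\ln n\rceil+1,\quad\zeta=N^{-20},\quad\kappa=\frac{10^5n^4}{\zeta},$$
$$\theta=\frac{\zeta}{100\kappa},\quad\omega=\theta^J,\quad\delta=\omega^{20}.$$
Then $\omega\le\min\{\zeta,1/\kappa\}$ and $\ln(1/\omega)=O(\sqrt n\log^2N)$.

We use region growing in the following form. If $\emptyset\ne X_0\subseteq\dots\subseteq X_J\subsetneq R\subseteq[n]$, then some $k<J$ satisfies
$$|X_{k+1}\setminus X_k|\le\gamma\min\{|X_k|,\,|R\setminus X_{k+1}|\}.\tag{5}$$
Otherwise $|X_k|/|R\setminus X_k|$ would grow by a factor of at least $1+\gamma$ at each step. This ratio stays in $[1/n,n]$, whereas $(1+\gamma)^J>n^2$.

**Step 1: Clusters of small radius.** Minors of size at most two give each $|H_{ab}|$ within $\zeta$. Join $a$ and $b$ when the estimate is at least $5\zeta$.

Choose a root $o$ among the remaining items, and let $X_k$ be its ball of radius $k$ in the remaining graph. If $X_J$ contains every remaining item, make it a cluster. Otherwise choose $k$ by (5), make $X_k$ a cluster, and set $X_{k+1}\setminus X_k$ aside. Repeat on the rest.

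At most $\gamma n$ items are set aside. Entries between different clusters have modulus at most $6\zeta$. Steps 2–6 treat one cluster, with $p$ and $M$ defined from its principal submatrix of $H$.

**Step 2: A random mask.** Draw the $\rho_k$ independently and uniformly from $[-\zeta,\zeta]$, and put $M=M(\rho)$. This matrix is within $2\zeta$ of the cluster's submatrix in operator norm.

Let $f$ be a rational function whose numerator and denominator have degree at most four in each variable. Fix all variables but $\rho_k$. Either $f$ vanishes identically, or $\partial_kf/f$ is a sum of at most eight terms $\pm1/(\rho_k-t)$. Hence
$$|\partial_kf|\le\kappa|f|\tag{6}$$
fails with probability at most $64/(\kappa\zeta)$. Over all clusters we apply (6) to at most $3n^3$ functions, so all these inequalities hold with probability at least $0.99$.

First take $f=M_{ao}$. By (2), $|M_{ao}|\ge|M_{ak}||M_{ko}|/\kappa$. Following a path of length at most $J$ to the root gives
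$$\omega\le w_a:=|M_{ao}|\le1\qquad(a\ne o).$$
Conjugation by a diagonal unitary preserves all principal minors, and we undo it at the end. So assume $M_{ao}=w_a$. For distinct non-root items, put
$$u_{ab}=\frac{M_{ab}}{M_{ao}M_{ob}},\qquad\Delta_j(a,b)=|u_{aj}-u_{bj}|.$$
Then $u_{ba}=\overline{u_{ab}}$ and $|u_{ab}|\le\omega^{-2}$.

Next, for each non-root $c$, take the functions $T_{ij}=M_{ij}-M_{io}M_{cj}/M_{co}$. They satisfy $|T_{ij}|=w_iw_j\Delta_j(i,c)$, and (2) gives $\partial_kT_{ij}=-T_{ik}T_{kj}$. Thus, for distinct non-root $i,j,k,c$,
$$w_k^2\,\Delta_k(i,c)\,\Delta_j(k,c)\le\kappa\,\Delta_j(i,c).\tag{7}$$

Finally, we require (6) for the functions $\operatorname{Im}u_{ac}$. Their derivatives follow from
$$\partial_bu_{ac}=-w_b^2\big[u_{ab}(u_{bc}-u_{ac})-u_{ac}u_{bc}\big].\tag{8}$$

**Step 3: What can be observed.** We have $\partial_Sp=\sum_{S'\cap S=\emptyset}\det H_{S\cup S'}\prod_{k\in S'}\rho_k$. The terms with $|S'|=j$ contribute at most $(n\zeta)^j$. By (2), minors of $H$ of size $O(J)$ therefore give the principal minors of $M$ of size at most four, within any fixed power of $\omega$.

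These minors determine the diagonal of $M$, the weights $w_a$, and the numbers $\operatorname{Re}u_{ab}$ and $|\operatorname{Im}u_{ab}|$. For a triple with $(x,y,z)=(u_{ab},u_{bc},u_{ca})$, the minors on $\{a,b,c\}$ and $\{o,a,b,c\}$ also determine
$$\operatorname{Re}(xyz)\quad\text{and}\quad\operatorname{Re}(xy+yz+zx).\tag{9}$$
We compute all these quantities within $\omega^{80}$, and mark estimates with hats.

For each triple, choose signs of the three imaginary parts that reproduce (9) within $\omega^{70}$. The true signs pass this test. Up to conjugating all three entries, any other choice conjugates just one, say $x$.

Use subscripts $1,2$ for real and imaginary parts. Conjugating $x$ changes the two quantities in (9) by $2x_2e_1$ and $2x_2e_0$, where $e_1=y_1z_2+y_2z_1$ and $e_0=y_2+z_2$. Now
$$y-\bar z=(y_1-z_1)+ie_0,\quad y_2(y_1-z_1)=y_1e_0-e_1,\quad z_2(y_1-z_1)=e_1-z_1e_0 .$$
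If this choice passes, it follows that
$$|x_2|\,(|y_2|+|z_2|)\,|y-\bar z|=O(\omega^{68})<\delta^3 .$$
One of these three factors is at most $\delta$. So one of the following holds.

- The chosen triple is within $O(\delta)$ of the true triple or of its conjugate. Its three values $\hat\Delta$ are then correct within $O(\delta)$.
- We have $\Delta_c(a,b)=|y-\bar z|\le\delta$. Then $\hat\Delta_c(a,b)=O(\delta)$, and the other two values are correct within $O(\delta)$ after being exchanged.

**Step 4: Finding a cut.** Let $R$ be a set of non-root items, and let $b,c\in R$ be distinct. For $0\le k\le J$, let $X_k$ consist of $b$, $c$ and every other $i\in R$ with
$$\hat w_i\hat\Delta_i(b,c)\ge\theta^k\quad\text{or}\quad\hat w_i\min\{\hat\Delta_b(i,c),\hat\Delta_c(i,b)\}\le\theta^{12J-k}.\tag{10}$$
These sets increase with $k$.

The exchange in Step 3 does not affect this test. If the value below $\delta$ is $\Delta_i(b,c)$, then the minimum is unchanged. If it is one of the other two, the second condition holds for both the true and the estimated values. Hence membership and non-membership imply the corresponding inequalities for the true values, with thresholds relaxed by a factor of two.

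We claim that
$$w_iw_j|u_{ij}-u_{cj}|\le6\kappa\theta\qquad(i\in X_k,\ j\in R\setminus X_{k+1}).\tag{11}$$
For $i\in\{b,c\}$, this follows from $w_j\Delta_j(b,c)\le2\theta^{k+1}$. There are three other cases.

- If $w_i\Delta_i(b,c)\ge\theta^k/2$, then (7) gives
$$w_iw_j\Delta_j(i,c)\le\kappa\,\frac{w_j\Delta_j(b,c)}{w_i\Delta_i(b,c)}\le4\kappa\theta .$$
- If $w_i\Delta_b(i,c)\le2\theta^{12J-k}$, then (7) gives
$$w_iw_j\Delta_j(i,c)\le\kappa\,\frac{w_i\Delta_b(i,c)}{w_j\Delta_b(j,c)}\le4\kappa\theta .$$
- If $w_i\Delta_c(i,b)\le2\theta^{12J-k}$, exchange $b$ and $c$ in the previous case, and add $w_iw_j\Delta_j(b,c)\le2\theta$.

This proves (11). If $c^*\in X_k$ has the largest $\hat w$, two applications of (11) give
$$\hat w_i\hat w_j|u_{ij}-u_{c^*j}|\le\zeta\qquad(i\in X_k,\ j\in R\setminus X_{k+1}).\tag{12}$$

**Step 5: Sets with no cut.** A *pattern* is a Hermitian matrix with zero diagonal. We border a pattern by a row and column $o$ of ones, with a zero in the corner. Two patterns are *equivalent* if their bordered matrices are. Equivalence survives rescaling rows and columns by common weights, and adding a common real diagonal.

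Call $R$ *terminal* if $X_J=R$ for every pair $b,c\in R$. We show how to output, for terminal $R$, a pattern equivalent to some $u'$ with $|u'_{ij}-u_{ij}|\le3\zeta$. This is immediate for $|R|\le2$.

Put $\sigma=2\omega^{10}$. By (10), whenever one of the three values $\Delta$ of a triple is below $\omega/2$, another is at most $\sigma$. Applying this twice shows that every triple is of one of two kinds:

- *rigid*, with all three values at least $\omega/2$;
- *degenerate*, with two values at most $\sigma$.

The estimates distinguish these kinds. In a degenerate triple, the three entries of $u$ agree within $2\sigma$ up to conjugation.

*If one triple is degenerate, all are.* Label it so that $\Delta_a(b,c),\Delta_c(a,b)\le\sigma$. Then $u_{ab}$ and $u_{bc}$ are within $\sigma$ of $z:=u_{ac}$. Let $y$ be another item. By (7),
$$\Delta_y(a,b)\Delta_c(y,b)\le\omega^{-3}\sigma,\qquad\Delta_y(c,b)\Delta_a(y,b)\le\omega^{-3}\sigma .$$
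If $\{a,b,y\}$ were rigid, these inequalities would give $u_{yb}\approx u_{yc}\approx u_{bc}\approx u_{ab}$ within $O(\omega^6)$. That contradicts $\Delta_b(a,y)\ge\omega/2$. So $\{a,b,y\}$ is degenerate, and by symmetry so is $\{b,c,y\}$.

All six entries on these four items are now within $3\sigma$ of $z$ or $\bar z$. Suppose $\{a,c,y\}$ is rigid. Then $|\operatorname{Im}z|\ge\omega/5$. Write $i\to j$ when $u_{ij}$ is near $z$, so that a triple is rigid exactly when it is a directed cycle. We have $a\to c\to y\to a$ and $a\to b\to c$. Either orientation of $\{b,y\}$ makes $\{a,b,y\}$ or $\{b,c,y\}$ cyclic, a contradiction. Degeneracy thus passes between triples that share two items, and hence to all triples.

*All triples degenerate.* Every entry is within $4\sigma$ of $z$ or $\bar z$. If $|\operatorname{Im}z|>10\sigma$, the orientation has no cyclic triangle, so it is a linear order. Otherwise choose any order. In both cases, $u$ is within $O(\sigma)$ of a pattern that has one common entry above the diagonal in some order.

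Output such a pattern in the index order, taking the estimate of any entry, with either sign of its imaginary part, as the common entry. All orders give equivalent patterns, because a principal minor depends only on its size and on whether it contains $o$. Conjugating the common entry just reverses the order.

*All triples rigid.* Consider the pairs whose estimated imaginary part has modulus at least $\omega^{10}$. Call two of them adjacent if they share an item. By Step 3, we know the relative sign of the imaginary parts of adjacent pairs.

All pairs with $|\operatorname{Im}u|\ge\zeta$ lie in one component. Indeed, let $\{a,b\}$ and $\{c,d\}$ be disjoint such pairs. Suppose $|\operatorname{Im}u_{ac}|$ and $|\operatorname{Im}u_{bc}|$ are both at most $2\omega^{10}$. Then (8) and rigidity give
$$|\partial_b\operatorname{Im}u_{ac}|\ge\omega^2\big(\zeta\omega/3-O(\omega^8)\big)\ge\omega^4/4,$$
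whereas (6) bounds it by $2\omega^9$. So $\{a,c\}$ or $\{b,c\}$ connects the two pairs.

Propagate signs within each component, and choose all remaining signs arbitrarily. The result, or its conjugate, is within $3\zeta$ of $u$. Conjugate patterns are equivalent.

**Step 6: Recursion.** To *substitute* a pattern on $X$ for an item $c$ of another pattern, replace $c$ by $X$ and give every item of $X$ the outside entries of $c$. Let $S\subseteq X$, and let $S'$ be a set of outside items, possibly including $o$. The block between them has rank at most one, so the bordered minors satisfy
$$\det u_{S\cup S'}=\det u_S\det u_{S'}-\det u_{S\cup\{o\}}\det u_{S'\cup\{c\}}.$$
Substitution therefore respects equivalence in both arguments.

The procedure $\mathrm{Solve}(R)$ returns a partition of $R$ into groups, one of them called *main*, and a pattern on each group. If $R$ is terminal, it returns a single group and the pattern of Step 5.

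Otherwise, take a pair with $X_J\ne R$ and choose $k$ by (5). Put $X=X_k$, $Z=X_{k+1}\setminus X_k$ and $Y=R\setminus X_{k+1}$. Run $\mathrm{Solve}(X)$ and $\mathrm{Solve}(Y\cup\{c^*\})$; both sets are smaller than $R$. Substitute the main group of the first output for $c^*$ in the second. Keep the other groups of the first output, and make each item of $Z$ a group. The main group is inherited from the second output.

We prove by induction that there is a pattern $u'$ on $R$ with four properties.

- (a) $\hat w_i\hat w_j|u'_{ij}-u_{ij}|\le4|R|\zeta$ for all $i\ne j$.
- (b) On each group, $u'$ is equivalent to the returned pattern.
- (c) The part of $u'$ between different groups has the form $\sum_g(\mathbf 1_gy_g^*+y_g\mathbf 1_g^{\top})$, summed over the non-main groups.
- (d) There are at most $2\gamma m\log_2m$ non-main groups, where $m=|R|-1$ and $0\log_20=0$.

Step 5 gives the base case. In the recursive case, substitute the first call's whole pattern $u'$ for $c^*$ in the second call's pattern $u'$. Use the true entries on the rows and columns of $Z$.

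Property (a) follows from (12) and $\hat w_i\le\hat w_{c^*}$. Property (b) follows because substitution respects equivalence. For (c), each non-main group of $X$ has identical rows towards $Y$, each item of $Z$ is a group, and the terms from the two calls keep their form.

For (d), let $m_1=|X|-1\ge1$ and $m_2=|Y|\ge1$. Then $m_1+m_2\le m$ and $|Z|\le2\gamma\min\{m_1,m_2\}$. It remains to use
$$m_1\log_2m_1+m_2\log_2m_2+\min\{m_1,m_2\}\le(m_1+m_2)\log_2(m_1+m_2).$$
The inequality $m_1+m_2\le m$ also shows that there are $O(n)$ calls.

**Step 7: Assembly.** Run $\mathrm{Solve}$ on the non-root items of each cluster, if there are any, and add the root to the main group. Make each item set aside in Step 1 a group. On each group, $B$ has the estimated diagonal, the returned pattern scaled by $\hat w_i\hat w_j$, and entries $\hat w_i$ towards the root if it is present.

Define $H'$ in the same way on each whole cluster, using $u'$. Set the entries between clusters to zero. For the items set aside, use the estimated diagonal and the true off-diagonal entries of $H$.

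Property (a) gives $\|H'-H\|=O(n^2\zeta)\le N^{-15}$. Property (b) shows that $A$ is equivalent to $B$. By (c), each non-main group contributes rank at most two to $H'-A$; its entries towards the root are absorbed into $y_g$. Each item set aside also contributes at most two. By (d), the total is at most $2\gamma n(1+2\log_2n)$. ∎

### A.3 Proof of Lemma 3.3

Write $q=q_{ab}$. By random choice, find $\rho\in[-1,1]^n$ with $q(\rho)\ne0$. Put $M=M(\rho)$ and $T=M-M_{\cdot b}M_{a\cdot}/M_{ab}$. The matrix determinant lemma and (1) give
$$q(\rho+y)=q(\rho)\det(I+D_yT).$$
Row $a$ and column $b$ of $T$ vanish. Let $V_1,\dots,V_m$ be the strongly connected components of the nonzero entries of $T$ on the other items. Order them so that $T_{kl}=0$ whenever the component of $k$ precedes that of $l$. The determinant factors over the components. Rescale the factors so that $q_j(0)\ge0$.

Across each cut in claim 1, $T$ vanishes. The block of $M$ is therefore $M_{\cdot b}M_{a\cdot}/M_{ab}$, which has rank one. By (1), changing one coordinate of $\rho$ multiplies this block on one side by an invertible matrix. So the block of $B=M(0)$ also has rank one.

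Each nonconstant $q_j$ is irreducible. This is classical (Schneider, 1977), and we include the argument. Restrict $T$ to $V_j$, and put $T(y)=T(I+D_yT)^{-1}$. For $k\ne l$,
$$\partial_k\partial_l\ln\det(I+D_yT)=-T(y)_{kl}\,T(y)_{lk}.$$
Neither factor vanishes identically: a shortest path contributes a monomial in its interior vertices that no other path contributes. A factorization of a multi-affine polynomial would separate the variables and force one of these mixed derivatives to vanish.

By (3), the link $q'$ of an equivalent matrix satisfies $q'\overline{q'}=|c|^2\prod_jq_j\overline{q_j}$. The factors for different $j$ have disjoint variables. Unique factorization shows that $q'$ contains exactly one of $q_j,\overline{q_j}$ for each $j$. This proves claim 2. ∎

### A.4 Proof of Lemma 3.4

Let $\mathbb E_0$ denote expectation over uniform signs. For a multi-affine polynomial $f$, define
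$$\Phi(f)=\mathbb E_0|f|+\sqrt{(\mathbb E_0|f|)^2-|f(0)|^2}.$$
Jensen's inequality gives $(\mathbb E_0|\alpha_j|)^2+(\mathbb E_0|\beta_j|)^2\le(\mathbb E_0|q_j|)^2$. Also $\mathbb E_0|\alpha_j|\ge q_j(0)\ge0$. Hence $\mathbb E_0(|q_j|+|\beta_j|)\le\Phi(q_j)$.

The factors are independent under $\mathbb E_0$, and $P_B=2^{-n}p$. It therefore suffices to prove
$$|c|\prod_j\Phi(q_j)\le1.\tag{13}$$

**One factor.** We first show that every Hermitian contraction satisfies
$$\Phi(q_{ab})\le\sqrt{1-B_{aa}^2}.\tag{14}$$
By continuity, assume $\|B\|<1$. Condition on all coordinates except $a$ and $b$. By (1), the conditional probability of $(x_a,x_b)=(s,t)$ is
$$\pi_{st}=\tfrac14\big[(1+sM_{aa})(1+tM_{bb})-st|M_{ab}|^2\big].$$
Thus $|M_{ab}|^2=4(\pi_{+-}\pi_{-+}-\pi_{++}\pi_{--})$. The unconditional probabilities $\Pi_{st}$ satisfy the same identity with $B_{ab}=q_{ab}(0)$. By Cauchy–Schwarz,
$$\mathbb E_0|q_{ab}|=\mathbb E|M_{ab}|\le2\sqrt{\Pi_{+-}\Pi_{-+}} .$$
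Consequently $(\mathbb E_0|q_{ab}|)^2-|q_{ab}(0)|^2\le4\Pi_{++}\Pi_{--}$. A second use of Cauchy–Schwarz gives
$$\Phi(q_{ab})\le2\sqrt{\Pi_{+-}\Pi_{-+}}+2\sqrt{\Pi_{++}\Pi_{--}}\le2\sqrt{\Pr[x_a=1]\Pr[x_a=-1]},$$
which is (14).

**Many factors.** We prove (13) by induction on $m$, for all strict contractions with the cuts of Lemma 3.3 and a nonzero link that factors over the $V_j$. For $m=0$, it says $|B_{ab}|\le1$.

For $m\ge1$, let $Y=V_m\cup\{b\}$, let $X$ be its complement, and write $B_{X,Y}=fg^*$. Block inversion gives
$$p\,M_{X,Y}=\big[p_X(I+B_XD_X)^{-1}f\big]\big[p_Y\,g^*(I+D_YB_Y)^{-1}\big].\tag{15}$$
Here $D_X,D_Y$ are the blocks of $D_\rho$, and $p_X,p_Y$ are the masked determinants of $B_X,B_Y$. Put $r_\pm=g^*(I\pm B_Y)^{-1}g>0$, and define $\mu$ and $s,t>0$ by
$$\mu=\frac{r_--r_+}{r_++r_-},\qquad t^2=\frac{2r_+r_-}{r_++r_-},\qquad s^2=\frac2{r_++r_-}.$$
Then $t^2/(1\pm\mu)=r_\pm$, $s^2r_\pm=1\mp\mu$ and $st=\sqrt{1-\mu^2}$. Consider
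$$B^L=\begin{pmatrix}B_X&tf\\tf^*&\mu\end{pmatrix},\qquad B^R=\begin{pmatrix}-\mu&sg^*\\sg&B_Y\end{pmatrix}.$$

The Schur complements of $I\pm B^L$ onto $X$ equal those of $I\pm B$, so $\|B^L\|<1$. The Schur complements of $I\pm B^R$ onto its new item vanish, so $\|B^R\|\le1$. The earlier cuts retain rank one in $B^L$, because $f$ is a linear combination of the columns of $B_{X,Y}$.

Let $q^L$ be the link of $B^L$ from $a$ to its new item. Let $q^R$ be the link of $B^R$ from its new item to $b$. Applying (15) to all three matrices gives $q_{ab}=q^Lq^R/(st)$. Hence $q^R$ is proportional to $q_m$, and $q^L=c_L\prod_{j<m}q_j$ for a constant $c_L$. The induction hypothesis and (14) now give
$$|c|\prod_j\Phi(q_j)=\Big(|c_L|\prod_{j<m}\Phi(q_j)\Big)\frac{\Phi(q^R)}{st}\le\frac{\sqrt{1-\mu^2}}{st}=1.\qquad∎$$

### A.5 Proof of Lemma 3.5

The matrices $H'$, $A$ and $B$ have norm at most $1-1/(2N)$. Differentiating $\ln P_H(x)$ along the segment from $H$ to $H'$ gives
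$$|\ln P_H(x)-\ln P_{H'}(x)|\le2Nn\|H-H'\|\le2N^{-13}.\tag{16}$$

Put $E=H'-A$ and $G=(D_x+A)^{-1}$, so that $\|E\|\le2$ and $\|G\|\le2N$. Since $P_A=P_B$,
$$P_{H'}(x)/P_B(x)=\det(I+EG).$$
Both $I+EG$ and its inverse $I-E(D_x+H')^{-1}$ differ from $I$ by a matrix of rank at most $r$ and norm at most $4N$. Together with (16), this gives $1/\Lambda\le v\le\Lambda$.

The matrix $G$ is block diagonal. We form $p$ and the links separately in each block. For $a\ne b$ in one block, $G_{ab}=-x_ax_bq^A_{ab}(x)/p(x)$, where $q^A_{ab}$ is the link of $A$. By (2) and (3), the numbers $G_{aa}$ and $|G_{ab}|$ can be computed from $B$.

**The good set.** Let $\eta=N^{-10}$. Let $\mathcal G$ be the set on which $F_{ab}\le1/\eta$ for every nonzero link within a block of $B$. Each $F_{ab}$ depends on one block only. On that block, $P_{H'}$ and $P_B$ have the same marginal, because $A$ is the block-diagonal part of $H'$. Lemma 3.4, Markov's inequality and (16) give $P_H(\mathcal G^c)\le2n^2\eta\le N^{-5}$.

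**Removing small entries.** Obtain $\tilde G$ from $G$ by deleting the off-diagonal entries of modulus less than $\eta$. Then
$$\frac{\det(I+E\tilde G)}{\det(I+EG)}=\det\big(I+(I+EG)^{-1}E(\tilde G-G)\big)=1+O(Nn^2\eta).\tag{17}$$

**Truncation.** Using Lemma 3.3 for each ordered pair, define a matrix $\tilde G(z)$ with diagonal $G_{aa}$ and off-diagonal entries
$$\tilde G(z)_{ab}=-\frac{x_ax_b\,\mathbf 1[|G_{ab}|\ge\eta]}{p}\;c'\prod_j(\alpha_j+izs_j\beta_j).$$
The constants $c'$ and $s_j$ depend on $(a,b)$ but not on $x$, and $\tilde G(1)=\tilde G$.

For $|z|\le2$ and $q_j\ne0$, we have $|\alpha_j+izs_j\beta_j|\le(|q_j|+|\beta_j|)^2/|q_j|$. On $\mathcal G$, every retained entry therefore satisfies
$$|\tilde G(z)_{ab}|\le F_{ab}^2/|G_{ab}|\le\eta^{-3}.$$
Since $E$ has rank at most $r$, the polynomial $\det(I+E\tilde G(z))$ is bounded by $N^{O(r)}$ on $|z|\le2$. By Cauchy's estimate, truncating it at degree $d$ changes its value at $z=1$ by at most $N^{O(r)}2^{-d}$. For a suitable $d=O(r\log N)$, this is at most $N^{-7}/\Lambda$. By (16) and (17), the real part of the truncation is within $N^{-5}v$ of $v$ on $\mathcal G$.

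**The features.** Take as basic functions the $G_{aa}$ and
$$g_{ab,S}=\frac{x_ax_b\,\mathbf 1[|G_{ab}|\ge\eta]}{p}\;|c|\prod_{j\in S}\beta_j\prod_{j\notin S}\alpha_j ,$$
where $S$ is a set of factors of the link. These functions are real, bounded by $2N$, and computable from $B$. Let $\phi$ list all products of at most $r$ basic functions whose sets $S$ have total size at most $d$. There are $N^{O(r+d)}$ such products.

By Cauchy–Binet,
$$\det(I+E\tilde G(z))=\sum_{|U|=|V|\le r}\det E_{U,V}\,\det\tilde G(z)_{V,U}.$$
The truncation at $z=1$ is thus a sum of $N^{O(r+d)}$ terms, each a feature times a constant of modulus at most $2^r$. Taking real parts of the constants gives $\xi^*$. ∎

### A.6 Proof of Theorem 4.1

Define the pointwise excess $e(h,v)=h-v-v(\psi(h)-\ln v)$. Up to a constant independent of $\xi$,
$$\mathcal L(\xi)=\mathbb E_{P_B}[\mathbf 1_{\mathcal G}\,e(h_\xi,v)].$$
The function $e$ is convex in $h$ and has minimum zero at $h=v$. For $t=h/v\in[1/2,3/2]$, it equals $v(t-1-\ln t)$, which lies between $v(t-1)^2/5$ and $2v(t-1)^2$. Convexity then gives, for all real $h$ and all $s\in(0,1/2]$,
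$$|h-v|\le sv+5e(h,v)/s.\tag{18}$$

By Lemma 3.5, the expected excess of $\xi^*$ is at most $2N^{-10}$. So that of the computed $\xi$ is at most $2N^{-4}$. Taking $s=N^{-2}$ in (18) gives $\mathbb E_{P_B}[\mathbf 1_{\mathcal G}|h_\xi-v|]\le11N^{-2}$. Clipping to $[0,\Lambda]$ cannot increase this error, so
$$\sum_x|\hat P(x)-P_H(x)|\le11N^{-2}+P_H(\mathcal G^c)\le12N^{-2}.$$

The total mass of $\hat P$ is therefore $1\pm12N^{-2}$, and $\hat P$ evaluates $Q$ to the stated accuracy. Including the regularization error $\varepsilon/C$, the law $Q$ is within $\varepsilon$ of the target. To sample from $Q$, draw from $P_B$ one coordinate at a time using (1), and accept with probability $\hat P/(\Lambda P_B)$. This takes at most $2\Lambda$ trials on average.

It remains to bound the cost of minimizing (4). Its gradient is
$$\mathbb E_{P_B}[\mathbf 1_{\mathcal G}\phi]-\mathbb E_{P_H}[\mathbf 1_{\mathcal G}\psi'(h_\xi)\phi],$$
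and $0\le\psi'\le2\Lambda$. Run projected gradient descent for $T$ steps, with gradients accurate to $\tau\le1$ in norm. The standard analysis bounds the error of the averaged iterate by $O(\Lambda\Gamma^2/\sqrt T+\Gamma\tau)$; see Feldman et al. (2017) for its use with statistical queries. So $T$ and $1/\tau$ can be polynomial in $\Gamma\Lambda N$.

Each gradient coordinate needs one bounded expectation under the known law $P_B$ and one under $P_H$. The minors required by Lemma 3.2 are also bounded expectations under $P_H$. Averaging over the regularizing noise turns each expectation under $P_H$ into a statistical query to the original DPP.

By Hoeffding's inequality, fresh samples answer all these queries with overall failure probability at most $0.01$, at a cost polynomial in their number and inverse tolerance. The random choices in Lemmas 3.2 and 3.3 can be made to fail with total probability at most $0.02$. Since $\ln\Gamma=O(\sqrt n\log^3N)$, all costs are at most $\mathcal T$. ∎
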